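\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\def\bOmg{\boldsymbol{\Omega}}
\def\bsig{\boldsymbol{\Sigma}}
\def\bmu{\boldsymbol{\mu}}
\def\bgam{\boldsymbol{\gamma}}
\def\bA{\mathbf{A}}
\def\bB{\mathbf{B}}
\def\bI{\mathbf{I}}
\def\bL{\mathbf{L}}
\def\bM{\mathbf{M}}
\def\bQ{\mathbf{Q}}
\def\bS{\mathbf{S}}
\def\bT{\mathbf{T}}
\def\bX{\mathbf{X}}
\def\bY{\mathbf{Y}}
\def\bZ{\mathbf{Z}}
\def\ba{\mathbf{a}}
\def\bb{\mathbf{b}}
\def\be{\mathbf{e}}
\def\bff{\mathbf{f}}
\def\bg{\mathbf{g}}
\def\bm{\mathbf{m}}
\def\br{\mathbf{r}}
\def\bu{\mathbf{u}}
\def\bw{\mathbf{w}}
\def\bz{\mathbf{z}}
\def\one{\mathbf{1}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Var}{\mathrm{Var}}

\title{Precision Matrix Estimation with a Known Graph:\\
A Short Proof of Asymptotic Normality and the Rates of Convergence}
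\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When the graph of a Gaussian graphical model is known, each column of the precision matrix can be estimated by inverting one block of the sample covariance matrix. Le and Zhong (2021) proved that this estimator is asymptotically normal in high dimensions and found its rates of convergence. We give a short, self-contained proof of these results. In suitable coordinates, any linear combination of the errors in a column involves only two diagonal entries of an inverse sample covariance matrix, and each is the reciprocal of a scaled chi-square variable. Asymptotic normality then follows from Markov's inequality and the classical central limit theorem, without the original conditions on the covariance matrix and the coefficients. The same identity gives the rates.
\end{abstract}

\section{Introduction}

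The zeros of a Gaussian precision matrix record which pairs of variables are conditionally independent given the others. When the number of variables $p$ exceeds the sample size $n$, the sample covariance matrix has no inverse, and an estimator has to rely on some structure. One useful kind of structure is a graph, known in advance, that says where the zeros are.

With a known graph, one may maximize the likelihood under the zero constraints (Dempster, 1972), which in general requires iteration. Wiesel and Hero (2012) studied an explicit local alternative, in which each node inverts the sample covariance matrix of itself and its neighbors. Le and Zhong (2021) developed the high-dimensional theory of this type of estimator, allowing $s_0=o(\sqrt n)$ nonzero entries per column. They gave three rates of convergence (their Theorems 1--3) and proved that linear combinations of an estimated column are asymptotically normal (their Theorem 4). Le, Zhong and Leng (2022) used the last result in constructing a goodness-of-fit test for the graph. Its original proof linearizes the matrix inverse and bounds the remainder. Closely related limit theorems have been obtained from inverse Wishart distribution theory by Bodnar, Mazur and Parolya (2016), and from a martingale central limit theorem by D\"ornemann and Dette (2022).

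This paper derives all four theorems of Le and Zhong from one identity. A linear combination of an estimated column is a bilinear form in an inverse sample covariance matrix. We whiten the data and let the first coordinate axis bisect the two vectors in this form. The off-diagonal terms cancel, and two diagonal entries remain. These are determined by two residual sums of squares, which lie within $O_P(s_0)$ of two independent $\chi^2_n$ variables. Since $s_0=o(\sqrt n)$, this difference is negligible.

The cancellation is a form of the polarization identity. The chi-square law of a diagonal entry is classical (Muirhead, 1982, Theorem 3.2.12), and we include its short proof. Our contribution is the way these facts are combined, which avoids both matrix perturbation bounds and the exact joint law of inverse Wishart entries. We obtain all of the original conclusions under fewer conditions on the covariance matrix. For the two rates involving $\log p$ we state the condition $\log p=O(n)$ explicitly. The original proofs use it tacitly, and we show that both rates are false without it.

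Section 2 defines the estimator and proves the identity, and Section 3 deduces the theorems. Section 4 examines the growth conditions and compares the argument with earlier ones. Section 5 concludes, and the Appendix proves the two uniform rates. The complete proof of asymptotic normality consists of Lemma \ref{key} and the paragraph following Theorem \ref{normal}.

\section{The estimator and its error under a known structure}

We write $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of a matrix. For $\bA=(a_{ij})$, put $\|\bA\|_1=\max_j\sum_i|a_{ij}|$ and $|\bA|_\infty=\max_{i,j}|a_{ij}|$. The standard basis of $\mathbb R^p$ is $\be_1,\dots,\be_p$, and $\one\in\mathbb R^n$ is the vector of ones. Limits are taken as $n\to\infty$, and all parameters may depend on $n$.

Let $\bX_1,\dots,\bX_n$ be independent $N(\bmu,\bsig)$ vectors in $\mathbb R^p$, where $p\ge2$ and $\bsig$ is positive definite. Write $\bOmg=\bsig^{-1}=(\omega_{ij})=(\bw_1,\dots,\bw_p)$. The column $\bw_i$ has $s_i$ nonzero entries in known positions, and $s_0=\max_i s_i<n$. Let $\bB_i$ be the $p\times s_i$ matrix whose columns are the $\be_j$ with $\omega_{ji}\ne0$. Define
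\[
\bw_{i1}=\bB_i^T\bw_i,\qquad \bff_i=\bB_i^T\be_i,\qquad \bsig_i=\bB_i^T\bsig\bB_i,\qquad \bOmg_i=\bsig_i^{-1}.
\]
Since $\omega_{ii}>0$, we have $\|\bff_i\|=1$. Since $\bw_i=\bB_i\bw_{i1}$, we have $\bsig_i\bw_{i1}=\bB_i^T\bsig\bw_i=\bff_i$, that is, $\bw_{i1}=\bOmg_i\bff_i$.

Let $\bS_i$ be the sample covariance matrix of $\bB_i^T\bX_1,\dots,\bB_i^T\bX_n$, centered at the sample mean and with divisor $n-1$. The estimator of Le and Zhong (2021) is
\[
\hat\bw_{i1}=\bS_i^{-1}\bff_i,\qquad \hat\bOmg=(\hat\omega_{ij})=(\bB_1\hat\bw_{11},\dots,\bB_p\hat\bw_{p1}).
\]
Fix a column $i$ and a nonrandom vector $\bm\in\mathbb R^{s_i}$, $\bm\neq0$. With $\bY_k=\bB_i^T(\bX_k-\bmu)$, the variance in their limit theorem is
\[
h=\Var(\bm^T\bOmg_i\bY_1\bY_1^T\bOmg_i\bff_i).
\]

\begin{lemma}\label{key}
Write $s=s_i$. Almost surely,
\begin{equation}\label{rep}
\bm^T(\hat\bw_{i1}-\bw_{i1})=c_1D_1+c_2D_2,\qquad D_j=\frac{n-1}{U_j}-1,
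\end{equation}
for constants $c_1,c_2$ and random variables $U_1,U_2$ with the following properties.
\begin{itemize}
\item[(a)] $h=2(c_1^2+c_2^2)>0$, $\;c_1+c_2=\bm^T\bw_{i1}$, and $|c_1|+|c_2|\le\|\bOmg_i\|\,\|\bm\|$.
\item[(b)] $U_j\sim\chi^2_{n-s}$ and $U_j\le V_j$, where $V_1,V_2$ are independent $\chi^2_n$ variables.
\end{itemize}
\end{lemma}

\noindent\textit{Proof:} Suppose first that $s\ge2$. Let $2\theta$ be the angle between $\ba=\bOmg_i^{1/2}\bm$ and $\bb=\bOmg_i^{1/2}\bff_i$. Choose an orthogonal matrix $\bQ$ with
\[
\bQ\ba=\|\ba\|(\cos\theta,\sin\theta,0,\dots,0)^T,\qquad
\bQ\bb=\|\bb\|(\cos\theta,-\sin\theta,0,\dots,0)^T.
\]
This is possible because the two pairs of vectors have the same lengths and angle. Put $\bL=\bQ\bOmg_i^{1/2}$, so that $\bL^T\bL=\bOmg_i$ and $\bL\bY_k\sim N(0,\bI_s)$. For every symmetric matrix $\bM$, the terms in $M_{12}$ and $M_{21}$ cancel and leave
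\begin{equation}\label{polar}
\bm^T\bL^T\bM\bL\bff_i=c_1M_{11}+c_2M_{22},\qquad (c_1,c_2)=\|\ba\|\,\|\bb\|\,(\cos^2\theta,-\sin^2\theta).
\end{equation}
Here $0<|c_1|+|c_2|=\|\ba\|\,\|\bb\|\le\|\bOmg_i\|\,\|\bm\|$. Taking $\bM=\bI_s$ gives $c_1+c_2=\bm^T\bw_{i1}$. Taking $\bM=(\bL\bY_1)(\bL\bY_1)^T$, whose diagonal entries are independent $\chi^2_1$ variables, gives $h=2(c_1^2+c_2^2)$. This proves (a).

Let $\bZ$ be the $n\times s$ matrix with rows $(\bL\bY_k)^T$. Its columns $\bz_1,\dots,\bz_s$ are independent $N(0,\bI_n)$ vectors. If $\tilde\bZ$ denotes $\bZ$ with its columns centered, then $\bT=\bL\bS_i\bL^T$ equals $\tilde\bZ^T\tilde\bZ/(n-1)$. Since $s<n$, the vectors $\one,\bz_1,\dots,\bz_s$ are almost surely linearly independent, so $\bT$ is invertible.

Let $\br_j$ be the projection of $\bz_j$ onto the orthogonal complement of $\one$ and the other $s-1$ columns. That subspace has dimension $n-s$ and is independent of $\bz_j$. Hence $U_j=\|\br_j\|^2$ and $V_j=\|\bz_j\|^2$ satisfy (b). Moreover, $\br_j=\tilde\bZ\bgam$ for a vector $\bgam$ with $\gamma_j=1$, and orthogonality gives
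\[
(n-1)\bT\bgam=\tilde\bZ^T\br_j=U_j\bg_j,
\]
where $\bg_j$ is the $j$-th column of $\bI_s$. Multiplying by $\bg_j^T\bT^{-1}$ shows that $(\bT^{-1})_{jj}=(n-1)/U_j$. Since $\bL^T(\bT^{-1}-\bI_s)\bL=\bS_i^{-1}-\bOmg_i$, taking $\bM=\bT^{-1}-\bI_s$ in (\ref{polar}) proves (\ref{rep}).

If $s=1$, the same argument applies with $\bQ=1$, $c_1=\ba^T\bb$ and no second term. We then set $c_2=0$ and let $(U_2,V_2)$ be an independent copy of $(U_1,V_1)$. \hfill$\square$

\section{Main results}

The theorems are numbered as in Le and Zhong (2021). The rates use the following condition, and asymptotic normality does not.

\begin{itemize}
\item[(C)] The smallest eigenvalue of $\bsig$ is at least a constant $C_0>0$.
\end{itemize}

\noindent\textit{Remark 1.} This is the lower half of condition (C1) of Le and Zhong, which also bounds the largest eigenvalue. Because $\bB_i$ has orthonormal columns, the eigenvalues of $\bsig_i$ are also at least $C_0$. Thus $\|\bOmg_i\|\le C_0^{-1}$ for all $i$.

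\medskip
The first rate concerns a single column.

\begin{theorem}\label{column}
If (C) holds and $s_0\le n/2$, then $\|\hat\bw_{i1}-\bw_{i1}\|=O_P(\sqrt{s_0/n})$ for each $i$.
\end{theorem}

\noindent\textit{Proof:} The reciprocal of a $\chi^2_d$ variable, $d>4$, has mean $1/(d-2)$ and variance $2/\{(d-2)^2(d-4)\}$. So $D_1$ and $D_2$ have a common mean $\eta=O(s_0/n)$ and a common variance $v=O(1/n)$. Apply Lemma \ref{key} to each coordinate vector $\bm$. It shows that the bias of $\hat\bw_{i1}$ is $\eta\bw_{i1}$ and that each coordinate has standard deviation at most $(|c_1|+|c_2|)\sqrt v\le C_0^{-1}\sqrt v$. As $\|\bw_{i1}\|\le C_0^{-1}$,
\[
\E\|\hat\bw_{i1}-\bw_{i1}\|^2\le C_0^{-2}(\eta^2+s_0v)=O(s_0/n),
\]
and Markov's inequality gives the result. \hfill$\square$

\medskip
The next two rates hold for all columns at once. They follow from (\ref{rep}) and a union bound over chi-square variables, as shown in the Appendix.

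\begin{theorem}\label{uniform}
If (C) holds, $s_0=o(\sqrt n)$ and $\log p=O(n)$, then
\[
\max_{1\le i\le p}\|\hat\bw_{i1}-\bw_{i1}\|\le\|\hat\bOmg-\bOmg\|_1=O_P\big(s_0\sqrt{\log p/n}\big).
\]
\end{theorem}

\begin{theorem}\label{entry}
Under the assumptions of Theorem \ref{uniform}, $|\hat\bOmg-\bOmg|_\infty=O_P(\sqrt{\log p/n})$.
\end{theorem}

Neither theorem needs the bound on $\|\bOmg\|_1$ that appears in the original statements. We come now to the main theorem.

\begin{theorem}\label{normal}
If $s_i=o(\sqrt n)$, then for every sequence of nonzero vectors $\bm\in\mathbb R^{s_i}$,
\[
\sqrt{n/h}\;\bm^T(\hat\bw_{i1}-\bw_{i1})\stackrel{d}{\to}N(0,1).
\]
\end{theorem}

\noindent\textit{Proof:} By Lemma \ref{key}(b), $V_j-U_j$ is nonnegative with mean $s_i$, so it is $o_P(\sqrt n)$ by Markov's inequality. In particular $U_j/n\to1$ in probability, and
\[
\sqrt{\frac n2}\,D_j=\frac{n}{U_j}\cdot\frac{n-1-U_j}{\sqrt{2n}}=\frac{n-V_j}{\sqrt{2n}}+o_P(1).
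\]
Since $V_1,V_2$ are independent $\chi^2_n$ variables, the classical central limit theorem gives $\sqrt{n/2}\,(D_1,D_2)\stackrel{d}{\to}N(0,\bI_2)$. By (\ref{rep}), the statistic in the theorem is the inner product of this random vector with $\bu_n=\sqrt{2/h}\,(c_1,c_2)$, which is a nonrandom unit vector by Lemma \ref{key}(a). Every subsequence has a further subsequence along which $\bu_n$ converges to a unit vector, and along it the statistic converges to $N(0,1)$. Hence the whole sequence converges to $N(0,1)$. \hfill$\square$

\medskip
\noindent\textit{Remark 2.} The original theorem also assumes that the eigenvalues of $\bsig$ are bounded above and away from zero, that $\|\bsig\|_1$ is bounded, and that the entries of $\bm^T\bOmg_i$ are bounded. None of these is needed, because $\bsig$ and $\bm$ affect the law of the statistic only through $s_i$ and $\bu_n$.

\section{Examples and Comparisons}

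Nothing in this section is used in the proofs of the theorems.

\subsection{Necessity of the Growth Conditions}

The condition $s_i=o(\sqrt n)$ in Theorem \ref{normal} cannot be weakened to $s_i=O(\sqrt n)$. For $\bm=\bff_i$ we have $c_1>0$ and $c_2=0$, so the statistic equals $\sqrt{n/2}\,D_1$ with $U_1\sim\chi^2_{n-s_i}$. If $s_i/\sqrt n\to\kappa\in(0,\infty)$, its limit is $N(\kappa/\sqrt2,1)$.

The condition $\log p=O(n)$ is absent from the original statements of Theorems \ref{uniform} and \ref{entry}. Their proofs need it, since they apply an inequality valid for bounded deviations to a deviation of order at least $\delta=\sqrt{\log p/n}$. To see that it cannot be dropped, take $\bsig=\bI_p$ and suppose that $\delta\to\infty$ along a subsequence. Then $s_0=1$, and the $\hat\omega_{ii}$ are independent copies of $(n-1)/\chi^2_{n-1}$. For $x\ge1$ and $\xi\sim N(0,1)$,
\[
P(\hat\omega_{ii}\ge x)\ge P(|\xi|\le x^{-1/2})^{n-1}\ge(9x)^{-n/2},
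\]
because the normal density exceeds $1/6$ on $[-1,1]$. At $x=e^{\delta^2}/9$ the right side is $p^{-1/2}$. So, with probability at least $1-e^{-\sqrt p}$, each error in Theorems \ref{uniform} and \ref{entry} is at least $e^{\delta^2}/9-1$, which is not $O(\delta)$.

\subsection{Comparison with Earlier Proofs}

Le and Zhong (2021) reach Theorem \ref{normal} through seven auxiliary lemmas. These include an operator-norm bound for sample covariance matrices quoted from random matrix theory, a perturbation inequality for the inverse, and a calculation of $h$ from moments of quadratic forms. The sample mean needs a separate fourth-moment estimate. In the present proof, (\ref{rep}) has no remainder, $h$ is read off from (\ref{polar}), and the sample mean only removes one degree of freedom.

Bodnar, Mazur and Parolya (2016, Section 3.2) represent a bilinear form in the inverse sample covariance matrix using independent chi-square, Student and normal variables. One of their two vectors is the sample mean. With a fixed vector in its place, their method would also give Theorem \ref{normal}. That route needs the chi-square law of a diagonal entry, the Student law of the ratio of an off-diagonal entry to it, and the independence of the two. Our proof needs only the first of these three facts.

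D\"ornemann and Dette (2022) also write a diagonal entry of the inverse as the reciprocal of a residual sum of squares, and they note the resulting short proof for one such entry in the Gaussian case. Their Theorem 2.2 gives the joint limit of two diagonal entries, which is the counterpart of the limit of $(D_1,D_2)$ above. Their method uses QR decompositions and martingales. In our setting the inequality $U_j\le V_j$ suffices. Both of these papers allow the size of the inverted matrix to be proportional to $n$, and both go beyond independent Gaussian samples. We do not claim to simplify their results in that generality.

\section{Conclusion}

For Gaussian data with a known graph, the error of any linear combination of an estimated column is a weighted sum of two shifted inverse chi-square variables. Their first two moments give the rate for one column, and their tails give the uniform rates. Comparison with two independent chi-square variables gives asymptotic normality for every positive definite covariance matrix, and shows why the sparsity threshold is $\sqrt n$.

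\appendix
\section*{APPENDIX}

\begin{lemma}\label{tail}
If $U\sim\chi^2_d$ and $t>0$, then $P\{|\log(U/d)|\ge t\}\le2\exp\{-d\min(t,t^2)/12\}$.
\end{lemma}

\noindent\textit{Proof:} This is the usual Chernoff bound. We have $\E e^{\lambda U}=(1-2\lambda)^{-d/2}$ for $\lambda<1/2$. Take $x=\pm t$ and $\lambda=(1-e^{-x})/2$, which has the sign of $x$. Markov's inequality bounds the corresponding tail by
\[
P(\lambda U\ge\lambda de^{x})\le\exp\{-d(e^x-1-x)/2\}.
\]
For either sign,
\[
e^x-1-x=\int_0^t(t-y)e^{\pm y}\,dy\ge e^{-1}\int_0^{\min(t,1)}(t-y)\,dy\ge\frac{\min(t,t^2)}{6}.
\]
Adding the two tails proves the lemma. \hfill$\square$

\medskip
\noindent\textit{Proof of Theorems \ref{uniform} and \ref{entry}:} Put $\delta=\sqrt{\log p/n}$, and choose a constant $K\ge1$ with $\delta\le K$. The matrix $\hat\bOmg-\bOmg$ vanishes off the known support. Apply Lemma \ref{key} to each remaining entry, with $\bm$ a coordinate vector. This produces at most $2p^2$ chi-square variables $U$, each with $d\in[n-s_0,n-1]$ degrees of freedom. Let $R$ be the largest value of $|\log\{(n-1)/U\}|$ among them. By (\ref{rep}), Remark 1 and the inequality $|e^x-1|\le|x|e^{|x|}$,
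\begin{equation}\label{sup}
|\hat\bOmg-\bOmg|_\infty\le C_0^{-1}Re^R.
\end{equation}
For large $n$ every $d$ is at least $n/2$. If $t=A\delta$ with $A\ge1$, then $\min(t,t^2)\ge A\delta^2/K$. Lemma \ref{tail} and the union bound therefore give
\[
P\{\max|\log(U/d)|\ge A\delta\}\le4p^{\,2-A/(24K)},
\]
which tends to $0$ as $A\to\infty$, uniformly in $p\ge2$. Also $0\le\log\{(n-1)/d\}\le2s_0/n=o(\delta)$. Hence $R=O_P(\delta)$, and $e^R=O_P(1)$ since $\delta\le K$. Now (\ref{sup}) proves Theorem \ref{entry}.

Each column of $\hat\bOmg-\bOmg$ has at most $s_0$ nonzero entries, so
\[
\max_i\|\hat\bw_{i1}-\bw_{i1}\|\le\|\hat\bOmg-\bOmg\|_1\le s_0|\hat\bOmg-\bOmg|_\infty .
\]
Theorem \ref{uniform} follows. \hfill$\square$

\begin{thebibliography}{9}

\bibitem{BMP} Bodnar, T., Mazur, S. and Parolya, N. (2016). Central limit theorems for functionals of large sample covariance matrix and mean vector in matrix-variate location mixture of normal distributions. arXiv:1602.05522.

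\bibitem{Dem} Dempster, A. P. (1972). Covariance selection. \textit{Biometrics} 28, 157--175.

\bibitem{DD} D\"ornemann, N. and Dette, H. (2022). Fluctuations of the diagonal entries of a large sample precision matrix. arXiv:2211.00474.

\bibitem{LZ} Le, T.-M. and Zhong, P.-S. (2021). High-dimensional precision matrix estimation with a known graphical structure. arXiv preprint, July 2021.

\bibitem{LZL} Le, T.-M., Zhong, P.-S. and Leng, C. (2022). Testing the graph of a Gaussian graphical model. arXiv:2212.06931.

\bibitem{Mui} Muirhead, R. J. (1982). \textit{Aspects of Multivariate Statistical Theory}. Wiley, New York.

\bibitem{WH} Wiesel, A. and Hero, A. O. (2012). Distributed covariance estimation in Gaussian graphical models. \textit{IEEE Transactions on Signal Processing} 60, 211--220.

\end{thebibliography}

\end{document}
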